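\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{pr}[lem]{Proposition}
\theoremstyle{definition}
\newtheorem{de}[lem]{Definition}
\newtheorem{ex}[lem]{Example}
\newtheorem{rem}[lem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\DeclareMathOperator{\Proj}{Proj}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\Argmax}{Argmax}

\begin{document}

\title[Shrinking Bregman projections]{A correction and a short proof of a
shrinking projection theorem for Bregman weak relatively nonexpansive mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Orouji, Soori, O'Regan and Agarwal stated a strong convergence theorem for a
Bregman projection algorithm that treats equilibrium problems, infinitely many
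fixed point problems and monotone inclusions in a reflexive Banach space. The
theorem is false as printed: on the real line the algorithm can produce
$1,0,1,0,\dots$. We make the projection sets nested, add three conditions on
the forward--backward steps and the parameters, and prove the original
conclusion in the original class of spaces. The proof is short and
self-contained, and all its estimates for the iteration come from one
inequality for minimizers. Examples show that none of the four corrections can
be omitted.
\end{abstract}

\maketitle

\section{\textbf{Introduction}}

In what follows, $E$ is a real reflexive Banach space with dual $E^*$ and
pairing $\langle\cdot,\cdot\rangle$, and $C\subseteq E$ is nonempty, closed and
convex. We write $\N=\{1,2,\dots\}$, and arrows denote convergence in norm. For
$T:C\to C$, the fixed point set is $F(T)$. The set $\tilde F(T)$ of strong
asymptotic fixed points consists of the limits of convergent sequences
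$\{u_n\}\subseteq C$ with $u_n-Tu_n\to0$.

Mann's iteration for a nonexpansive mapping need not converge in norm. Nakajo
and Takahashi \cite{NT} obtained norm convergence in Hilbert spaces by adding a
projection step, and Matsushita and Takahashi \cite{MT} extended this to
relatively nonexpansive mappings in Banach spaces. In 2008, Takahashi, Takeuchi
and Kubota \cite{TTK} introduced the shrinking projection method, in which
every half-space is kept once it has been generated. The following is a special
case of their result.

\begin{thm}[\cite{TTK}]
Let $E$ be a Hilbert space, let $T:C\to C$ be nonexpansive with
$F(T)\ne\emptyset$, and let $0\le\alpha_n\le a<1$. From $x_1\in K_1=C$, define
\[
\begin{cases}
y_n=\alpha_nx_n+(1-\alpha_n)Tx_n,\\
K_{n+1}=\{z\in K_n:\|z-y_n\|\le\|z-x_n\|\},\\
x_{n+1}=P_{K_{n+1}}x_1,
\end{cases}
\]
where $P$ is the metric projection. Then $x_n\to P_{F(T)}x_1$.
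\end{thm}

Kimura and Takahashi \cite{KT} treated families of mappings in Banach spaces,
and Reich and Sabach \cite{RS} gave a Bregman version. Naraghirad and Timnak
\cite{NaT} studied Bregman $W$-mappings, and Eskandani, Raeisi and Rassias
\cite{ERR} studied a Bregman extragradient method for equilibrium problems.

In 2022, Orouji, Soori, O'Regan and Agarwal \cite{OSOA} combined the last two
constructions with forward--backward steps of size $\eta_n$. Their $n$th
iteration produces three convex sets $C_n,D_n,M_n$, recalled in \eqref{alg}
below, and ends with
\begin{equation}\label{printed}
x_{n+1}=\Proj^f_{C_n\cap D_n\cap M_n}(x_1).
\end{equation}
Their main result \cite[Theorem 3.1]{OSOA} asserts that $\{x_n\}$ converges to
the Bregman projection of $x_1$ onto the common solution set $\Omega$.
\emph{This assertion is false, so it cannot be proved as printed.} There are
four separate obstructions.
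\begin{enumerate}
\item The sets in \eqref{printed} are not nested, and the iterates can cycle
(Example \ref{cycle}). Step 3 of the proof in \cite{OSOA} argues as though they
were nested.
\item The forward--backward mappings need not be Bregman quasi-nonexpansive,
and $\Omega$ need not be convex (Example \ref{fb}). Thus
\cite[Lemma 2.19]{OSOA}, attributed there to \cite{OI}, fails in the form
quoted.
\item The steps $\eta_n$ may tend to zero, and the limit can then miss
$\Omega$ (Proposition \ref{sharp}).
\item The weights of the $W$-mappings may degenerate, with the same effect
(Proposition \ref{sharp}).
\end{enumerate}

In this paper we nest the sets, impose one condition for each of (2)--(4), and
give a short proof of the resulting theorem. The condition for (2) is a weaker
form of the property that \cite{OSOA} takes from its Lemma 2.19. The condition
for (3) is necessary and sufficient for the theorem to hold for all data, and
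so is the condition for (4) when each weight converges as $n\to\infty$. These
last two conditions are automatic if the parameters do not depend on $n$.

The proof rests on the observation that the projections, the extragradient
steps, the averages and the layers of the $W$-mapping all minimize $f$ plus a
convex function. One inequality therefore handles them all. We need no
subdifferential calculus, no uniform continuity of $\nabla f$ and no separate
boundedness arguments for the auxiliary sequences. Nor do we use any earlier
result on $W$-mappings, strongly nonexpansive mappings or the structure of the
solution sets. We also avoid the uniform convexity of $f^*$, which is used to
handle averages in the recent related work of Uba \cite{U}.

The ingredients are known. The inequality is the three-point property of Chen
and Teboulle \cite{CT}, and for averages it is a constrained dual form of the
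Bregman variance identity \cite{BMDG}. Proving convergence first and then
testing the half-spaces at the limit is the approach of Kimura and Takahashi
\cite{KT}. The extragradient estimate is that of \cite{ERR}, which we reprove,
and a related computation for two of the averages appears in Step 7 of
\cite{OSOA}. Our contribution is the counterexamples, the corrected statement
and the reduction of its proof to these ingredients.

\section{\textbf{Preliminaries}}

Let $f:E\to\R$ be a convex, Fr\'echet differentiable Legendre function, with
Fenchel conjugate $f^*$ and Bregman distance
\[
D_f(x,y)=f(x)-f(y)-\langle x-y,\nabla f(y)\rangle .
\]
We always assume that $f$ is \emph{strongly coercive}, that is,
$f(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. We also assume that $f$ is
\emph{totally convex on bounded sets}, that is,
\[
\inf\{D_f(x,y):\|y\|\le\rho,\ \|x-y\|=\varepsilon\}>0
\qquad(\rho,\varepsilon>0).
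\]
All of this is assumed in \cite{OSOA}.

We use the following standard facts. The gradient $\nabla f$ is norm-to-norm
continuous \cite{P}, so $D_f$ is jointly continuous. It is a bijection of $E$
onto $E^*$ with inverse $\nabla f^*$ \cite{BBC1}. If $G:E\to2^{E^*}$ is maximal
monotone, then its graph is norm closed, and for $\eta>0$ the resolvent
$Q_\eta=(\nabla f+\eta G)^{-1}\circ\nabla f$ is single-valued and defined on
all of $E$ \cite{BBC2}. Finally, direct expansion gives
\begin{equation}\label{three}
D_f(x,y)=D_f(x,w)+D_f(w,y)+\langle x-w,\nabla f(w)-\nabla f(y)\rangle .
\end{equation}

The first lemma is a two-sided form of sequential consistency \cite{BI}.

\begin{lem}\label{cons}
If $D_f(x_n,y_n)\to0$ and one of the sequences $\{x_n\}$, $\{y_n\}$ is bounded,
then $x_n-y_n\to0$.
\end{lem}

\begin{proof}
Suppose that $\|x_n-y_n\|>\varepsilon>0$ along a subsequence. Take $w_n$ on the
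segment from $x_n$ to $y_n$, at distance $\varepsilon$ from the term of the
bounded sequence. By \eqref{three} and the monotonicity of $\nabla f$, we have
$D_f(x_n,y_n)\ge D_f(x_n,w_n)+D_f(w_n,y_n)$. Total convexity keeps one of the
two summands away from zero, a contradiction.
\end{proof}

\begin{lem}[cf.\ \cite{CT}]\label{key}
Let $K\subseteq E$ be nonempty, closed and convex, and let $\Phi=f+g$, where
$g:K\to\R$ is convex and lower semicontinuous. Then $\Phi$ has a unique
minimizer $w$ on $K$, and
\[
\Phi(w)+D_f(u,w)\le\Phi(u)\qquad(u\in K).
\]
\end{lem}

\begin{proof}
Since $g$ has a continuous affine minorant, $\Phi$ is coercive. It is also
weakly lower semicontinuous, so it has a minimizer $w$. For $0<\tau\le1$,
minimality and the convexity of $g$ give
\[
0\le g(u)-g(w)+\frac{f(w+\tau(u-w))-f(w)}{\tau}.
\]
As $\tau\to0$, the right side tends to $\Phi(u)-\Phi(w)-D_f(u,w)$. This proves
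the inequality, and uniqueness follows from it.
\end{proof}

The \emph{Bregman projection} $\Proj^f_K(x)$ is the minimizer of
$D_f(\cdot,x)$ on $K$. For $0\le\theta\le1$, put
\[
[x,y]_\theta=\nabla f^*\big(\theta\nabla f(x)+(1-\theta)\nabla f(y)\big).
\]
The function $\Phi=\theta D_f(\cdot,x)+(1-\theta)D_f(\cdot,y)$ differs from
$D_f(\cdot,[x,y]_\theta)$ by a constant. So for $w=\Proj^f_K([x,y]_\theta)$ and
$u\in K$, Lemma \ref{key} reads
\begin{equation}\label{mean}
D_f(u,w)+\theta D_f(w,x)+(1-\theta)D_f(w,y)
\le\theta D_f(u,x)+(1-\theta)D_f(u,y).
\end{equation}
Taking $K=E$ covers the case $w=[x,y]_\theta$.

For $h:C\times C\to\R$ with $h(x,x)=0$, let
$EP(h)=\{x\in C:h(x,u)\ge0\text{ for all }u\in C\}$. We consider the following
conditions, in which $x,y,z\in C$ are arbitrary and $c_1,c_2>0$ are constants.
\begin{itemize}
\item[A1.] If $h(x,y)\ge0$, then $h(y,x)\le0$.
\item[A2.] $h(x,y)+h(y,z)\ge h(x,z)-c_1D_f(y,x)-c_2D_f(z,y)$.
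\item[A3.] $h(\cdot,y)$ is upper semicontinuous in the norm topology.
\item[A4.] $h(x,\cdot)$ is convex and lower semicontinuous.
\end{itemize}
They are implied by the conditions A1--A5 of \cite{OSOA}.

A mapping $T:C\to C$ with $F(T)\neq\emptyset$ is \emph{Bregman
quasi-nonexpansive} if $D_f(p,Tx)\le D_f(p,x)$ for $p\in F(T)$ and $x\in C$. It
is \emph{Bregman weak relatively nonexpansive} if moreover $\tilde F(T)=F(T)$.
This equality holds, in particular, for the demiclosed mapping $S$ of
\cite{OSOA}.

For $B:E\to E^*$ and $\eta>0$, the anti-resolvent is
$B^f_\eta=\nabla f^*\circ(\nabla f-\eta B)$. Write
$R=\nabla f^*\circ(\nabla f-B)$. The mapping $B$ is \emph{Bregman inverse
strongly monotone} if $\langle Ry-Rx,By-Bx\rangle\ge0$ for all $x,y$.

\begin{lem}\label{cont}
A Bregman inverse strongly monotone mapping is norm-to-norm continuous.
\end{lem}

\begin{proof}
Let $y_n\to x$. Since $B=\nabla f-\nabla f\circ R$, the definition gives
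\begin{align*}
D_f(Ry_n,Rx)&\le\langle Ry_n-Rx,\nabla f(Ry_n)-\nabla f(Rx)\rangle\\
&\le\|Ry_n-Rx\|\,\|\nabla f(y_n)-\nabla f(x)\|.
\end{align*}
By strong coercivity $\{Ry_n\}$ is bounded, so the right side tends to zero.
Lemma \ref{cons} gives $Ry_n\to Rx$, and hence $By_n\to Bx$.
\end{proof}

\begin{de}[\cite{NaT}]
Given mappings $T_k:C\to C$ and weights $\beta_{n,k}\in[0,1]$, the
\emph{Bregman $W$-mapping} $W_n:C\to E$ is defined by $U_{n,n+1}x=x$ and
\begin{align*}
U_{n,k}x&=\Proj^f_C\big([T_kU_{n,k+1}x,\,x]_{\beta_{n,k}}\big)
\qquad(k=n,\dots,2),\\
W_nx=U_{n,1}x&=[T_1U_{n,2}x,\,x]_{\beta_{n,1}}.
\end{align*}
\end{de}

\section{\textbf{Main results}}

The algorithm below is that of \cite{OSOA}, except that the new sets are
intersected with $K_n$. The added hypotheses are (H1)--(H3).

\begin{thm}\label{main}
Let $E$, $C$ and $f$ be as above. Let $h_1,\dots,h_N$ satisfy A1--A4, with
$c_1,c_2$ the largest of their respective constants. Let
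$S,T_1,T_2,\ldots:C\to C$ be Bregman weak relatively nonexpansive, and let
$W_n$ be the Bregman $W$-mapping with weights $0<\beta_{n,1}\le1$ and
$0<\beta_{n,k}<1$ for $2\le k\le n$. Let $B_1,B_2:E\to E^*$ be Bregman inverse
strongly monotone, and let $G$ be maximal monotone with resolvents $Q_\eta$.
Suppose that
\[
\Omega=\bigcap_{j=1}^NEP(h_j)\cap F(S)\cap\bigcap_{k=1}^\infty F(T_k)
\cap\bigcap_{i=1}^2(B_i+G)^{-1}0\ne\emptyset .
\]
Let $\alpha_n\in[r,s]\subset(0,\min\{1/c_1,1/c_2\})$,
$\lambda_n\in[a,b]\subset(0,1)$, $\sigma\in(0,1)$ and $\eta_n>0$. From
$x_1\in K_1=C$, define
\begin{equation}\label{alg}
\begin{cases}
t^j_n=\argmin_{u\in C}\{\alpha_nh_j(x_n,u)+D_f(u,x_n)\},\quad 1\le j\le N,\\
v^j_n=\argmin_{u\in C}\{\alpha_nh_j(t^j_n,u)+D_f(u,x_n)\},\quad 1\le j\le N,\\
\bar v_n=v_n^{j_n},\quad j_n\in\Argmax_{j}D_f(v^j_n,x_n),\\
y_n=[S\bar v_n,W_n\bar v_n]_{\lambda_n},\\
z_n=[w_n^2,w_n^1]_\sigma,\quad\text{where }w^i_n=Q_{\eta_n}B^f_{i,\eta_n}y_n,\\
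C_n=\{z\in C:D_f(z,\bar v_n)\le D_f(z,x_n)\},\\
D_n=\{z\in E:D_f(z,y_n)\le D_f(z,\bar v_n)\},\\
M_n=\{z\in E:D_f(z,z_n)\le D_f(z,y_n)\},\\
K_{n+1}=K_n\cap C_n\cap D_n\cap M_n,\\
x_{n+1}=\Proj^f_{K_{n+1}}(x_1).
\end{cases}
\end{equation}
Assume that
\begin{itemize}
\item[\rm(H1)] $D_f(p,Q_{\eta_n}B^f_{i,\eta_n}y)\le D_f(p,y)$ for all
$p\in\Omega$, $y\in E$, $n\in\N$ and $i=1,2$;
\item[\rm(H2)] $\limsup_{n}\eta_n>0$;
\item[\rm(H3)] $\limsup_{n}\beta_{n,1}\prod_{l=2}^k\beta_{n,l}(1-\beta_{n,l})>0$
for every $k\in\N$.
\end{itemize}
Then $\Omega$ is closed and convex, the iteration is well defined, and
$x_n\to\Proj^f_\Omega(x_1)$.
\end{thm}

\begin{proof}
Fix $p\in\Omega$. The proof has three steps.

\emph{Step 1: Estimates for one iteration.}
Suppose that $x_n\in C$ has been constructed. By Lemma \ref{key}, the points
$t=t_n^j$ and $v=v_n^j$ exist, and for $u\in C$,
\begin{align*}
\alpha_nh_j(x_n,t)+D_f(t,x_n)+D_f(v,t)&\le\alpha_nh_j(x_n,v)+D_f(v,x_n),\\
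\alpha_nh_j(t,v)+D_f(v,x_n)+D_f(u,v)&\le\alpha_nh_j(t,u)+D_f(u,x_n).
\end{align*}
Add these, apply A2, and discard $(1-\alpha_nc_2)D_f(v,t)\ge0$. This gives
\begin{equation}\label{e1}
D_f(u,v^j_n)+(1-sc_1)D_f(t^j_n,x_n)\le D_f(u,x_n)+\alpha_nh_j(t^j_n,u).
\end{equation}
For $u=p$ the last term is nonpositive, by A1.

Next put $u_{n,k}=U_{n,k}\bar v_n$, $d_{n,k}=D_f(p,\bar v_n)-D_f(p,u_{n,k})$
and
\[
e_{n,k}=\beta_{n,k}D_f(u_{n,k},T_ku_{n,k+1})
+(1-\beta_{n,k})D_f(u_{n,k},\bar v_n)\ge0.
\]
Since $D_f(p,T_ku_{n,k+1})\le D_f(p,u_{n,k+1})$, inequality \eqref{mean} gives
$d_{n,k}\ge e_{n,k}+\beta_{n,k}d_{n,k+1}$. As $d_{n,n+1}=0$, it follows that
\begin{equation}\label{e2}
D_f(p,W_n\bar v_n)+\sum_{k=1}^n\beta_{n,1}\cdots\beta_{n,k-1}\,e_{n,k}
\le D_f(p,\bar v_n).
\end{equation}
Apply \eqref{mean} twice more, first with \eqref{e2} and the
quasi-nonexpansiveness of $S$, and then with (H1):
\begin{align}
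D_f(p,y_n)+\lambda_nD_f(y_n,S\bar v_n)+(1-\lambda_n)D_f(y_n,W_n\bar v_n)
&\le D_f(p,\bar v_n),\label{e3}\\
D_f(p,z_n)+\sigma D_f(z_n,w_n^2)+(1-\sigma)D_f(z_n,w_n^1)
&\le D_f(p,y_n).\label{e4}
\end{align}
By \eqref{e1}, \eqref{e3} and \eqref{e4}, we have $p\in C_n\cap D_n\cap M_n$.
The inequalities defining these three sets are affine in $z$. By induction,
every $K_n$ is closed and convex and contains $\Omega$, so the iteration is
well defined.

\emph{Step 2: The sequences $\{x_n\}$, $\{\bar v_n\}$, $\{y_n\}$, $\{z_n\}$
have a common limit.}
By Lemma \ref{key},
\begin{equation}\label{e5}
D_f(u,x_n)+D_f(x_n,x_1)\le D_f(u,x_1)\qquad(u\in K_n).
\end{equation}
Taking $u=p$ shows that $\{D_f(x_n,x_1)\}$ is bounded, so $\{x_n\}$ is bounded
by strong coercivity. Taking $u=x_m$ with $m\ge n$ shows that
$\{D_f(x_n,x_1)\}$ is nondecreasing, and then that
$\sup_{m\ge n}D_f(x_m,x_n)\to0$. By Lemma \ref{cons}, $\{x_n\}$ is a Cauchy
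sequence. Its limit $\bar x$ lies in every $K_n$, so
\[
D_f(\bar x,z_n)\le D_f(\bar x,y_n)\le D_f(\bar x,\bar v_n)
\le D_f(\bar x,x_n)\to0 .
\]
By Lemma \ref{cons} again, $\bar v_n$, $y_n$ and $z_n$ tend to $\bar x$. So
does each $v_n^j$, because $D_f(v_n^j,x_n)\le D_f(\bar v_n,x_n)\to0$.

\emph{Step 3: The limit is $\Proj^f_\Omega(x_1)$.}
Let $n\to\infty$ in \eqref{e1} with $u=p$, in \eqref{e3} and in \eqref{e4}.
Every term of the form $D_f(p,\cdot)$ tends to $D_f(p,\bar x)$, so the other
terms on the left tend to zero. By Lemma \ref{cons},
\[
t_n^j\to\bar x,\qquad S\bar v_n\to\bar x,\qquad W_n\bar v_n\to\bar x,
\qquad w_n^i\to\bar x .
\]
In particular, $\bar x\in\tilde F(S)=F(S)$.

For $u\in C$, \eqref{e1} gives
$\alpha_nh_j(t^j_n,u)\ge D_f(u,v_n^j)-D_f(u,x_n)\to0$. Since $\alpha_n\ge r$,
A3 yields $h_j(\bar x,u)\ge0$. Thus $\bar x\in EP(h_j)$.

By the definition of $w_n^i$,
\[
\eta_n^{-1}\big(\nabla f(y_n)-\nabla f(w_n^i)\big)-B_iy_n\in Gw_n^i .
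\]
By (H2) and Lemma \ref{cont}, the left side tends to $-B_i\bar x$ along a
subsequence. The graph of $G$ is closed, so $\bar x\in(B_i+G)^{-1}0$.

Since $u_{n,1}=W_n\bar v_n\to\bar x$, the sum in \eqref{e2} tends to zero. Fix
$k$. By (H3), there is a subsequence on which
$\beta_{n,1},\dots,\beta_{n,k+1}$ and $1-\beta_{n,2},\dots,1-\beta_{n,k+1}$
stay away from zero. Along it, $e_{n,l}\to0$ for $l\le k+1$. By Lemma
\ref{cons}, the second terms of these $e_{n,l}$ give $u_{n,l}\to\bar x$ for
$2\le l\le k+1$. The first term of $e_{n,k}$ then gives
$T_ku_{n,k+1}\to\bar x$. Hence $\bar x\in\tilde F(T_k)=F(T_k)$.

We have shown that $\bar x\in\Omega$, whatever the starting point. If $x_1$
lies in the closed convex hull of $\Omega$, then it lies in every $K_n$, so
$x_1=\bar x\in\Omega$. Thus $\Omega$ is closed and convex. For arbitrary
$x_1\in C$, \eqref{e5} gives $D_f(\bar x,x_1)\le D_f(p,x_1)$ for every
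$p\in\Omega$. Therefore $\bar x=\Proj^f_\Omega(x_1)$.
\end{proof}

\begin{rem}
In \cite[Theorem 3.1]{OSOA} the $B_i$ are said to map $C$ into $E$. For the
algorithm to make sense they must take values in $E^*$ and be defined at $y_n$,
which can lie outside $C$. We have followed \cite[Lemma 2.19]{OSOA} and taken
$B_i:E\to E^*$. The convergence argument uses $B_i$ only at the points $y_n$
and $\bar x$, so any domain containing $C$ and these points would serve.
\end{rem}

\begin{rem}
Suppose that $\omega_0$ minimizes $D_f(\cdot,x_1)$ on $\Omega$. To obtain
$x_n\to\omega_0$, it is enough to have the $n$th inequality of (H1) for
$p=\omega_0$ and $y=y_n$. Indeed, the proof with this one $p$ gives
$\bar x\in\Omega$, and then \eqref{e5} gives $D_f(\omega_0,\bar x)=0$. When
$B_1=B_2$, this weaker condition says that $\omega_0\in M_n$ for all $n$, so it
is also necessary for $x_n\to\omega_0$.
\end{rem}

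\begin{rem}
Conditions (H2) and (H3) can be exchanged for more half-spaces. Intersect
$K_{n+1}$ also with $\{z:D_f(z,w)\le D_f(z,x_n)\}$ for $w=T_kx_n$, $k\le n$,
and for $w=Q_{\eta_1}B^f_{i,\eta_1}x_n$, $i=1,2$. These sets contain $\Omega$.
Step 2 now gives $T_kx_n\to\bar x$ and $Q_{\eta_1}B^f_{i,\eta_1}x_n\to\bar x$
directly. Using these limits in Step 3 proves the conclusion under (H1) alone.
\end{rem}

\section{\textbf{Applications}}

We first record two standard situations in which (H1) holds.

\begin{pr}
Condition {\rm(H1)} holds in each of the following cases:
\begin{itemize}
\item[\rm(i)] $E$ is a Hilbert space, $f=\frac12\|\cdot\|^2$, and $\eta_n\le2$
for all $n$;
\item[\rm(ii)] $B_1$ and $B_2$ vanish on $\Omega$, and $\eta_n\le1$ for all
$n$.
\end{itemize}
\end{pr}

\begin{proof}
Write $B=B_i$ and $\eta=\eta_n$, and let $p\in\Omega$.

(i) The hypothesis on $B$ reads $\langle y-x,By-Bx\rangle\ge\|By-Bx\|^2$. Hence
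\[
\|B^f_\eta y-B^f_\eta x\|^2\le\|y-x\|^2-\eta(2-\eta)\|By-Bx\|^2 .
\]
As $Q_\eta$ is nonexpansive, so is $Q_\eta B^f_\eta$, and this mapping fixes
$p$.

(ii) By \eqref{three}, we have $D_f(p,w)\le D_f(p,y)$ whenever
$\langle w-p,\nabla f(y)-\nabla f(w)\rangle\ge0$. This applies to $w=Q_\eta y$
because $0\in Gp$. It applies to $w=Ry$ because $Bp=0$ and $Rp=p$. Finally
$B^f_\eta y=[Ry,y]_\eta$, so \eqref{mean} gives
$D_f(p,Q_\eta B^f_\eta y)\le D_f(p,B^f_\eta y)\le D_f(p,y)$.
\end{proof}

Since A3 involves only the norm topology, Theorem \ref{main} covers variational
inequalities without any weak continuity assumption. For $A:C\to E^*$, let
$VI(A,C)=EP(h)$ with $h(x,y)=\langle y-x,Ax\rangle$, and call $A$
pseudomonotone if this $h$ satisfies A1.

\begin{thm}
Let $E$ be uniformly smooth and $2$-uniformly convex, let
$f=\frac12\|\cdot\|^2$, and let $\tau>0$ satisfy $D_f(x,y)\ge\tau\|x-y\|^2$ on
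$E\times E$. Let $A_1,\dots,A_N:C\to E^*$ be pseudomonotone and $L$-Lipschitz,
where $L>0$. Then Theorem \ref{main} applies with
$h_j(x,y)=\langle y-x,A_jx\rangle$, $EP(h_j)=VI(A_j,C)$ and
$[r,s]\subset(0,2\tau/L)$.
\end{thm}

\begin{proof}
Conditions A1, A3 and A4 are immediate. Condition A2 holds with
$c_1=c_2=L/(2\tau)$, because
\begin{align*}
h_j(x,y)+h_j(y,z)-h_j(x,z)&=\langle z-y,A_jy-A_jx\rangle\\
&\ge-\tfrac L2\big(\|y-x\|^2+\|z-y\|^2\big).\qedhere
\end{align*}
\end{proof}

\section{\textbf{Numerical Examples}}

All data in this section satisfy the hypotheses of \cite[Theorem 3.1]{OSOA}. In
particular, each $f$ is a strictly convex, strongly coercive function on $\R$
or $\R^2$ with uniformly continuous gradient. Such a function is Legendre and
uniformly Fr\'echet differentiable, and by compactness it is bounded and
totally convex on bounded sets. Unless stated otherwise, we take
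\begin{gather*}
C=E,\quad h_j=0,\quad c_1=c_2=1,\quad S=T_k=I,\quad B_i=0,\quad G=0,\\
\alpha_n=\lambda_n=\sigma=\beta_{n,k}=\tfrac12,\quad\eta_n=1 .
\end{gather*}
Then $\bar v_n=x_n$ and $C_n=E$.

\begin{ex}[Nesting cannot be omitted]\label{cycle}
Let $E=\R$, $f(x)=x^2/2$, $S=T_1=-I$, $\beta_{n,1}=1$ and $x_1=1$. Then
$\Omega=\{0\}$, and (H1)--(H3) hold. We have $W_n=-I$ and $y_n=z_n=-x_n$, so
\[
C_n\cap D_n\cap M_n=\{z:zx_n\le0\}.
\]
This set is $(-\infty,0]$ if $x_n=1$, and it is $\R$ if $x_n=0$. The rule
\eqref{printed} therefore produces $1,0,1,0,\dots$, which disproves
\cite[Theorem 3.1]{OSOA}.
\end{ex}

\begin{ex}[Condition (H1) cannot be omitted]\label{fb}
Let $E=\R$, $f(x)=x^2/2$, $B_1=B_2=I$, $\eta_n=3$ and $x_1=1$. Then
$\Omega=\{0\}$, $z_1=-2$ and $M_1=(-\infty,-\frac12]$. Every later iterate of
\eqref{alg} lies in $M_1$, so the iterates cannot tend to $0$.

For general $f$, no restriction on $\eta_n$ repairs this. On the Euclidean
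plane let $f(x)=\frac34\|x\|^{4/3}$, so that $\nabla f^*(\xi)=\|\xi\|^2\xi$.
Put
\[
B_1x=B_2x=Bx=(0,\partial_2f(x)),\qquad Gx=\{(0,-1)\}.
\]
The values of $B$ lie on the second axis, and those of
$R=\nabla f^*\circ(\nabla f-B)$ lie on the first. Hence $B$ is Bregman inverse
strongly monotone. However,
\[
\Omega=\{x:\partial_2f(x)=1\}=\{(1+t^2)(t,1):t\in\R\}
\]
is not convex. Take $x_1=(0,27)$, so that $\nabla f(x_1)=(0,3)$. On $\Omega$,
the function $D_f(\cdot,x_1)$ equals $\frac34(1+t^2)^2-3(1+t^2)$ plus a
constant. It has the two minimizers $(\pm2,2)$, so $\Proj^f_\Omega(x_1)$ is not
defined. By symmetry the iterates stay on the second axis, so they approach
neither minimizer.
\end{ex}

The last result concerns \emph{every} choice of parameters that degenerates,
however slowly.

\begin{pr}\label{sharp}
Let $\eta_n>0$, $0<\beta_{n,1}\le1$ and $0<\beta_{n,k}<1$ $(2\le k\le n)$ be
given. Suppose that one of the following holds:
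\begin{itemize}
\item[\rm(i)] $\eta_n\to0$;
\item[\rm(ii)] $\beta_{n,1}\to0$;
\item[\rm(iii)] $\beta_{n,k}(1-\beta_{n,k})\to0$ for some $k\ge2$.
\end{itemize}
Then there are data on $E=\R$ satisfying {\rm(H1)}, with $\Omega=\{0\}$, for
which \eqref{alg} gives $x_n>1$ for all $n$.
\end{pr}

\begin{proof}
The function $f$ will be even. In the three cases, choose the data and define
$\varepsilon_n$ as follows.
\begin{itemize}
\item[(i)] Take $G=f'$ and $\varepsilon_n=\eta_n/(1+\eta_n)$.
\item[(ii)] Take $T_1=0$ and $\varepsilon_n=\beta_{n,1}/2$.
\item[(iii)] Take $T_{k-1}x=|x|$ and $T_kx=-x$. Put
$\varepsilon_n=\beta_{n,1}\cdots\beta_{n,k-1}\min\{\beta_{n,k},1-\beta_{n,k}\}$
for $n\ge k$, and $\varepsilon_n=0$ for $n<k$.
\end{itemize}
Since $f$ is even, $D_f(0,x)$ is an increasing function of $|x|$, and
$D_f(p,|x|)\le D_f(p,x)$ for $p\ge0$. So these data are admissible, (H1) holds,
and $\Omega=\{0\}$. The numbers $\varepsilon_n\in[0,1)$ tend to zero and do not
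depend on $f$.

If $x_n>0$, substitution in \eqref{alg} gives $y_n\in\{x_n,z_n\}$ and
$f'(z_n)=(1-\varepsilon_n)f'(x_n)$. Put $g=(f')^{-1}=(f^*)'$, and recall that
$D_f(z,x)=f(z)+f^*(f'(x))-zf'(x)$. For $\varepsilon_n>0$, it follows that
$D_n\cap M_n=(-\infty,m_n]$, where $m_n<x_n$ is the mean value of $g$ on
$[f'(z_n),f'(x_n)]$. Thus, as long as the iterates are positive,
\begin{equation}\label{rec}
x_{n+1}=\int_0^1g\big((1-\tau\varepsilon_n)f'(x_n)\big)\,d\tau .
\end{equation}
This also holds if $\varepsilon_n=0$, since then $K_{n+1}=K_n$.

We now choose $f$. Put
\[
\delta_n=\frac1n+\sup_{m\ge n}\frac{\varepsilon_m}{1-\varepsilon_m},\qquad
\gamma_1=1,\qquad
\gamma_{n+1}=\frac{\delta_n-\delta_{n+1}}{2\delta_n}\,\gamma_n .
\]
Both sequences decrease strictly to zero, and
$\varepsilon_n(1+\delta_n)\le\delta_n$. Let $g$ be the odd increasing
homeomorphism of $\R$ that is the identity on $[0,1]$, satisfies
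$g(1+\delta_n)=1+\gamma_n$, is affine between consecutive points $1+\delta_n$,
and has slope $1$ beyond $1+\delta_1$. Then $f(x)=\int_0^xg^{-1}(t)\,dt$ is
even, strictly convex and strongly coercive, and $f'$ is uniformly continuous.

Start from $x_1=2=1+\gamma_1$. If $x_n\ge1+\gamma_n$, then
$f'(x_n)\ge1+\delta_n$, and \eqref{rec} gives
\[
x_{n+1}\ge\frac1{\delta_n}\int_1^{1+\delta_n}g(\xi)\,d\xi
\ge1+\frac{(\delta_n-\delta_{n+1})\gamma_n}{2\delta_n}=1+\gamma_{n+1}.
\]
By induction, $x_n>1$ for all $n$.
\end{proof}

Case (i) is exactly the failure of (H2). If $\lim_n\beta_{n,k}$ exists for each
$k$, then (H3) fails exactly when (ii) or (iii) holds. For weights that
oscillate with $n$, we claim only that (H3) is sufficient.

\section{\textbf{Data Availability}}

The examples are computed exactly in the text and involve no data sets.

\end{document}
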